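# Channels with Delay Spread on Which No Mixing Parameter Makes the CC-CMA Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-correlation and constant modulus algorithm (CC-CMA) weights its two terms by a mixing parameter α. We show that choosing α cannot ensure global convergence in the presence of delay spread, even on noise-free, perfectly equalizable channels. We consider the joint cost for K ≥ 2 circular sub-Gaussian sources, with every correlation lag penalized. Suppose that the overall responses have n taps, with n = 3 or n ≥ 5, and that the fourth cumulants of two sources differ by a factor of at least five. Then for every α > 0 the cost has a local minimum at which one source is lost. For arbitrary kurtoses and n = 5 or n ≥ 17, this happens for all small and all large α. Finally, for arbitrary kurtoses, including MPSK, there is a single sparse multipath channel on which it happens for every α > 0.

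**Keywords:** blind signal separation, constant modulus algorithm, cross-correlation, delay spread, local minima

## 1 Introduction

Blind signal separation recovers several transmitted sequences from their mixtures without training data. The CC-CMA was proposed for this task on channels with delay spread [12]. Its constant modulus term should lead each output to one source, and its cross-correlation term should keep two outputs from choosing the same one. The designer must select the mixing parameter α that balances them.

Castedo et al. [3] studied the stationary points for two sources and a memoryless channel. Gu, Lazard, Rouillier and Xiang [6] showed that this analysis needs a condition on α. They solved a semi-algebraic system for two MPSK sources and concluded that every α ≠ 1 gives global convergence. Complex finite impulse response (FIR) channels were not covered. Bounds on α for FIR channels appear in [8] and [11] for real signals, and in [10] with noise and undermodelling. To our knowledge, these bounds concern one equalizer decorrelated from sources already retrieved, rather than the joint cost.

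There are reasons to expect that a large α is safe. The single-user CMA is globally convergent when the channel matrix has full column rank [9], and its classical false minima [4] occur when that condition fails. Hierarchical criteria converge globally in the multiuser case [13]. In the real memoryless problem with exact whitening, the fourth-power contrast has no false maximum [2], [7].

In this paper, we show that the admissible range of α can be empty although the channel matrix has full column rank. The mechanism is that two outputs share one source, the first taking its low frequencies and the second its high frequencies. A small amount of a second source cancels the correlation left where the bands overlap. This state can remain stable however large α is. We construct it with three or five taps and then embed it in longer equalizers with any number of users.

Section 2 formulates the problem and states the theorem. Section 3 gives two lemmas, Section 4 computes the local minima, and Section 5 proves the theorem. An example and the conclusion follow.

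## 2 Problem Formulation

Let $s_1,\dots,s_K$, $K\ge2$, be independent i.i.d. complex sequences with $Es_j=Es_j^2=0$, $E|s_j|^2=1$ and $k_j=E|s_j|^4\in[1,2)$. Put $c_j=2-k_j$. The $K$ outputs are

$$y_i(t)=\sum_{j=1}^K\sum_{\tau\in D_j}g_{ij}[\tau]\,s_j(t-\tau),$$

where $D_j$ is the finite set of delays at which source $j$ reaches the equalizer. We assume that there is no noise and that the corresponding channel matrix has full column rank. The map from the equalizer to $G=(g_{ij}[\tau])$ is then linear and onto, so local minima may be studied in $G$.

The **standard FIR model** is $D_j=\{0,\dots,n-1\}$, where $n$ is the equalizer length plus the channel order. Arbitrary sets $D_j$ describe an antenna array receiving paths with linearly independent steering vectors.

With α normalized as in [6], the cost is

$$J=\sum_iE(|y_i|^2-1)^2+\frac\alpha2\sum_{i\ne l}\sum_{\delta\in\mathbb Z}\big|E\,y_i(t)\overline{y_l(t-\delta)}\big|^2 .$$

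We identify a filter $f$ with $\sum_\tau f[\tau]e^{-\mathrm i\tau\omega}$. We write $\int$ for the mean over $\omega$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the associated norm and inner product. With $\rho_i=\sum_j\|g_{ij}\|^2$ and $R_{il}=\sum_jg_{ij}\bar g_{lj}$,

$$J=\sum_i\Big(2\rho_i^2-2\rho_i+1-\sum_{j,\tau}c_j|g_{ij}[\tau]|^4\Big)+\alpha\sum_{i<l}\|R_{il}\|^2. \tag{1}$$

Choose any two sources and number them so that $c_2\le c_1$. Put

$$\gamma=c_2/c_1,\qquad x=\alpha/c_1 .$$

We call a local minimum of $J$ **undesirable** if every output takes less than a quarter of its power from $s_2$. Such a point does not separate the sources.

**Theorem 1.** *There is a number $\alpha_0$, depending only on $k_1$ and $k_2$, such that the following hold for every $K\ge2$.*

*(a) In the standard FIR model with $n=3$ or $n\ge5$, if $\gamma\le1/5$, then $J$ has an undesirable local minimum for every $\alpha>0$.*

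*(b) In the standard FIR model with $n=5$ or $n\ge17$, for any $\gamma\le1$, $J$ has an undesirable local minimum whenever $0<\alpha<c_1$ or $\alpha\ge\alpha_0$.*

*(c) For any $\gamma\le1$, there are delay sets $D_j$, depending only on $k_1$ and $k_2$, for which $J$ has an undesirable local minimum for every $\alpha>0$.*

## 3 Necessary Mathematical Tools

### 3.1 Embedding a small problem in a large one

Let $\Lambda$ be a set of triples $(i,j,\tau)$ with $i,j\in\{1,2\}$ and $\tau\in D_j$. Let $\Delta$ be the set of differences $\tau-\tau'$ with $(1,j,\tau),(2,j,\tau')\in\Lambda$ for some $j$. Let $\mathcal V$ be the space of those $G$ supported on $\Lambda$ and on the coefficients $g_{ii}[0]$, $i\ge3$.

On $\mathcal V$, the cost is a two-output cost $J_\Lambda$ plus a separate term for each $i\ge3$. We *complete* a local minimum of $J_\Lambda$ by taking $g_{ii}[0]=k_i^{-1/2}$, which minimizes that term and gives $\rho_i>1/2$. Define

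$$F(f_1,f_2)=(4\rho_1-2)\|f_1\|^2+(4\rho_2-2)\|f_2\|^2+2\alpha\operatorname{Re}\int\bar R_{12}f_1\bar f_2 .$$

**Lemma 1.** *Suppose that, for all $j$ and all $\tau,\tau'\in D_j$ with $\tau-\tau'\in\Delta$, we have $(1,j,\tau)\in\Lambda$ if and only if $(2,j,\tau')\in\Lambda$. Then a completed local minimum $G$ of $J_\Lambda$ is a local minimum of $J$, provided that*

$$B(d)=\sum_jF(d_{1j},d_{2j})+\sum_{i\ge3}(4\rho_i-2)\|d_i\|^2+\alpha\sum_{i<l}\|\mathrm dR_{il}(d)\|^2$$

*is positive definite on $\mathcal V^\perp$. Here $\mathrm dR_{il}$ is the differential at $G$.*

*Proof.* At any $G'\in\mathcal V$, the only nonzero cross-spectrum is $R_{12}$, and its lags lie in $\Delta$. By the hypothesis, $J(G'+d)$ therefore has no term linear in $d\in\mathcal V^\perp$. At $G'=G$ its quadratic term is $B(d)$. By continuity, $J(G'+d)\ge J(G')\ge J(G)$ for $G'$ near $G$ and $d$ small. ∎

### 3.2 Second-order expansion

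Consider two outputs and two sources, with an odd number $n_0$ of taps centred at zero. Let $U,V_1,V_2$ be real-valued trigonometric polynomials on these taps, where $U$ and $V_1$ have no tap in common. Let $\mu$ be a real number and $M$ a real-valued trigonometric polynomial. Write $f^{[3]}$ for the filter with coefficients $|f[\tau]|^2f[\tau]$.

We call these data a *profile* for $x\in(0,\infty]$ if $U^2-V_1^2-V_2^2=2M/x$ and, after truncation to the $n_0$ taps,

$$(\mu+M)U=U^{[3]},\qquad(\mu-M)V_1=V_1^{[3]},\qquad(\mu-M)V_2=\gamma V_2^{[3]}. \tag{2}$$

Put $\rho_0=\|U\|^2+\|V_1\|^2+\|V_2\|^2$. Pairing (2) with $U,V_1,V_2$ gives $\mu\le\rho_0$, so we may define

$$G=\theta\begin{pmatrix}U+V_1&V_2\\U-V_1&-V_2\end{pmatrix},\qquad\theta^{-2}=2\rho_0-c_1\mu .$$

Then $4\rho_i-2=2c_1\theta^2\mu$ and, for finite $x$, $\alpha R_{12}=2c_1\theta^2M$.

Write a perturbation as $d_1=(u+v,\,p+q)$ and $d_2=(u-v,\,p-q)$. Split each filter as $f=f'+\mathrm if''$, with $f'$ and $f''$ real-valued functions of $\omega$. Define

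$$H_\pm(f)=\int(\mu\pm M)|f|^2,\qquad N_j(f)=\sum_\tau\theta^{-2}|g_{1j}[\tau]|^2\big(3f_\parallel[\tau]^2+f_\perp[\tau]^2\big).$$

Here $f_\parallel[\tau]$ and $f_\perp[\tau]$ are the components of $f[\tau]$ parallel and perpendicular to $g_{1j}[\tau]$ in the complex plane. Define also

$$X=Uu'-V_1v'-V_2q',\qquad Y=Uv''-V_1u''-V_2p'',$$

$$n_+=\langle U,u'\rangle+\langle V_1,v'\rangle+\langle V_2,q'\rangle,\qquad n_-=\langle U,v'\rangle+\langle V_1,u'\rangle+\langle V_2,p'\rangle .$$

**Lemma 2.** *For finite $x$, the point $G$ is stationary, and the quadratic term of $J(G+d)$ is $4c_1\theta^2Q$, where*

$$\begin{aligned}Q={}&H_+(u)+H_+(p)+H_-(v)+H_-(q)-N_1(u)-N_1(v)-\gamma N_2(p)-\gamma N_2(q)\\&+\tfrac4{c_1}(n_+^2+n_-^2)+x(\|X\|^2+\|Y\|^2).\end{aligned} \tag{3}$$

*Moreover, $F(u+v,u-v)=4c_1\theta^2\big(H_+(u)+H_-(v)\big)$. For $x=\infty$, the same stationarity and expansion hold, without the last term of (3), for the Lagrangian in which $4c_1\theta^2\operatorname{Re}\int MR_{12}$ replaces $\alpha\|R_{12}\|^2$.*

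*Proof.* We have $\mathrm dR_{12}=2\theta(X+\mathrm iY)$, $\mathrm d\rho_{1,2}=2\theta(n_+\pm n_-)$ and $\operatorname{Re}\,(u+v)\overline{(u-v)}=|u|^2-|v|^2$. The quadratic term of $|g+d|^4$ is $|g|^2(6d_\parallel^2+2d_\perp^2)$. Substitute these in (1). The linear terms vanish by (2), and the quadratic terms give (3). ∎

The cost is invariant under a phase change of any source or output, and under a common frequency shift. These symmetries give the directions

$$(u'',v'')=(U,V_1),\quad q''=V_2,\quad(v'',u'',p'')=(U,V_1,V_2),\quad(u',v',q')=\partial_\omega(U,V_1,V_2). \tag{4}$$

If $Q$ is positive definite on a complement of (4), then $G$ is a local minimum on that slice. By invariance, it is a local minimum.

Below, $C_k=2\cos k\omega$ and $S_k=2\sin k\omega$. At a tap where $g_{1j}$ is of cosine type, the weight 3 in $N_j$ falls on the cosine coefficient of $f'$ and the sine coefficient of $f''$. At a tap of sine type, it falls on the other two coefficients. We always bound $4/c_1$ below by 4.

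## 4 Computation of the Local Minima

Throughout this section there are two outputs and at most two sources.

### 4.1 One tap

**Proposition 1.** *Let each filter have one tap. The point $g_{11}=g_{21}=\sqrt\rho$, $g_{12}=g_{22}=0$, with $\rho=2/(2k_1+\alpha)$, is a local minimum if $\alpha<c_1$, or if $\alpha=c_1$ and $\gamma<1$. If only $s_1$ is available, it is a local minimum for $\alpha<2c_1$. In all these cases $\rho>1/2$.*

*Proof.* With only $s_1$, the cost is

$$\Phi=k_1(\rho_1^2+\rho_2^2)+\alpha\rho_1\rho_2-2(\rho_1+\rho_2)+2 .$$

Since $\alpha<2c_1\le2k_1$, this is strictly convex with minimum at $\rho_1=\rho_2=\rho$. Also $4\rho-2=(2c_1-\alpha)\rho>0$.

With both sources, write $|g_{i2}|=\sqrt{\rho_i}\sin t_i$. Near the point, $|R_{12}|\ge\sqrt{\rho_1\rho_2}\cos(t_1+t_2)$, so

$$J\ge\Phi+\sum_i\rho_i^2\big[2c_1\sin^2t_i-(c_1+c_2)\sin^4t_i\big]-\alpha\rho_1\rho_2\sin^2(t_1+t_2).$$

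Put $t_{1,2}=t\pm t'$. The quadratic part in the angles is $4\rho^2[(c_1-\alpha)t^2+c_1t'^2]$, which settles the case $\alpha<c_1$.

For $\alpha=c_1$, give weight one to $t$ and weight two to $t'$ and $\rho_i-\rho$. The lowest nonconstant part has weight four and equals $\Phi-\min\Phi+4c_1\rho^2t'^2+2(c_1-c_2)\rho^2t^4$. It is positive away from the origin. ∎

In particular, the range $0<\alpha<1$ must be removed from the conclusion of [6]. These minima have two zero coefficients, so they lie outside the group of stationary points examined there.

### 4.2 Three taps

**Proposition 2.** *Let each filter have three consecutive taps.*

*(i) If $\gamma\le1/5$ and $x>1$, there is an undesirable local minimum at which $F$ is positive definite on three taps.*

*(ii) If only $s_1$ is available and $2\le x\le4$, there is a local minimum with $\rho_1=\rho_2>1/2$.*

*Proof.* Take $U=a$, $V_1=C_1$ and $V_2=eS_1$, and put $A=a^2$, $E=e^2$. Let $\mu+M=A-\nu C_2$ and $\mu-M=\lambda+\nu C_2$. These data form a profile if

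$$\lambda+\nu=1,\quad e(\lambda-\nu-\gamma E)=0,\quad2\nu=x(1-E),\quad A-\lambda=x(A-2-2E).$$

In case (i), we take the solution

$$E=\frac{x-1}{x-\gamma},\quad\lambda=\frac{1+\gamma E}2,\quad\nu=\frac{1-\gamma E}2,\quad A=\frac{5+3E}2+\frac{3(1/E-E)}{2(1-\gamma)} .$$

Here $0<E<1$ and $A\ge5/2+3/(2E)>4$. The power share of $s_2$ is $2E/(A+2+2E)<1/4$. The forms $H_\pm$ are diagonal in the basis $1,C_1,S_1$, with positive entries $A,\,2(A-\nu),\,2(A+\nu)$ and $\lambda,\,2,\,2\gamma E$. Hence $F$ is positive definite.

Write $f=f_0+f_cC_1+f_sS_1$. The first line of (3) is diagonal, with the following coefficients.

| | $f_0'$ | $f_c'$ | $f_s'$ | $f_0''$ | $f_c''$ | $f_s''$ |
|---|---|---|---|---|---|---|
| $u$ | $-2A$ | $2(A-\nu-3)$ | $2(A+\nu-1)$ | $0$ | $2(A-\nu-1)$ | $2(A+\nu-3)$ |
| $v$ | $\lambda-3A$ | $-4$ | $2(\lambda-\nu-1)$ | $\lambda-A$ | $0$ | $2(\lambda-\nu-3)$ |
| $p$ | $A$ | $2(A-\nu-\gamma E)$ | $2(A+\nu-3\gamma E)$ | $A$ | $2(A-\nu-3\gamma E)$ | $2(A+\nu-\gamma E)$ |
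| $q$ | $\lambda$ | $2(1-\gamma E)$ | $-4\gamma E$ | $\lambda$ | $2(1-3\gamma E)$ | $0$ |

We also have $n_+=au_0'+2v_c'+2eq_s'$, $n_-=av_0'+2u_c'+2ep_s'$ and

$$\|X\|^2=(au_0'-2v_c'-2eq_s')^2+2(v_c'-eq_s')^2+2(au_c'-v_0')^2+2(au_s'-eq_0')^2+2(v_s'+eq_c')^2 .$$

The formula for $\|Y\|^2$ follows on replacing $(u',v',q')$ by $(v'',u'',p'')$.

We use the slice $u_0''=v_0''=q_s''=v_s'=0$. On it, $v_c''$ contributes $2xAv_c''^2$. Every other variable has a positive entry in the table or belongs to one of three blocks.

*Block $(u_0',v_c',q_s')$.* Put $(\xi,\eta,\zeta)=(au_0',v_c',eq_s')$. The block is at least

$$-2\xi^2-4\eta^2-4\zeta^2+4(\xi+2\eta+2\zeta)^2+x(\xi-2\eta-2\zeta)^2+2x(\eta-\zeta)^2 .$$

Replacing the factors 4 and $x$ in the last three terms by 1 lowers this strictly at every nonzero point, and leaves $6(\eta+\zeta)^2$.

*Block $(v,p)=(v_s'',p_0'')$.* It equals $2(\gamma E-3)v^2+T$, where $T=Ap^2+2x(av-ep)^2$. Cauchy–Schwarz gives $6Av^2\le(3/x+6E/A)T$. Since $1/x\le5(1-E)/4$, we have $3/x+6E/A<4<A$. The block is therefore positive definite.

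*Block $(v,u,p)=(v_0',u_c',p_s')$.* It is at least $-(3A-\lambda)v^2+2(A-\nu-3)u^2+T$, where now

$$T=4(av+2u+2ep)^2+2x(au-v)^2+2(A+\nu-3\gamma E)p^2 .$$

Apply Cauchy–Schwarz to the identity $(A+2)av=A(av+2u+2ep)-2a(au-v)-2Aep$. This gives

$$(A+2)^2v^2\le(A/4+\chi)\,T,\qquad\chi=\frac{2EA}{A+\nu-3\gamma E}+\frac2x .$$

We have

$$\chi-2=\frac{2E(3\gamma E-\nu)}{A+\nu-3\gamma E}+\frac{2\gamma E(1-E)}{1-\gamma E},\qquad3\gamma E-\nu\le\frac{7E-5}{10}.$$

If $E\le5/7$, then $\chi-2\le7/60$. Otherwise $\chi-2\le E(7E-5)/19+E(1-E)/2\le81/760$. Thus $\chi<2.12$, and

$$(A+2)^2-(3A-\lambda)(A/4+\chi)\ge A^2/4-2.235A+5.06>0,$$

because the discriminant is negative. Hence this block is positive definite, which proves (i).

In case (ii), take $e=0$, $\nu=x/2$, $\lambda=1-x/2$ and $A=(5x-2)/(2x-2)\in[3,4]$. Then $\mu=(A+\lambda)/2>0$, so $\rho_i>1/2$. The formulas above apply with $p=q=0$, and the first block is treated as before.

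The variable $v_s''$ has total coefficient $2(xA-x-2)>0$. The variables $u_s',u_s'',u_c'',v_c''$ have positive total coefficients as well. The matrix of the block $(v_0',u_c')$ has diagonal entries $\lambda+A+2x\ge6$ and $2A-2\nu+10+2xA\ge24$. Its off-diagonal entry $a(8-2x)$ has square at most 64, so it is positive definite. ∎

### 4.3 Five taps

**Proposition 3.** *Let each filter have five consecutive taps, and let $0<\gamma\le1$. There is $\alpha_0=\alpha_0(k_1,k_2)$ such that every $\alpha\ge\alpha_0$ admits an undesirable local minimum at which $F$ is positive definite on five taps.*

*Proof.* **Step 1: a profile for $x=\infty$.** Put $h=\sqrt w\,C_1$, $a=1+2w$ and $e=1-2w$, and take

$$U=1+h^2=a+wC_2,\qquad V_1=2h,\qquad V_2=1-h^2=e-wC_2 .$$

Then $U^2=V_1^2+V_2^2$. Let $\mu+M=A-\nu C_2-\sigma C_4$ and $\mu-M=\lambda+\nu C_2+\sigma C_4$. Equations (2) read

$$\begin{gathered}Aa-2\nu w=a^3,\qquad(A-\sigma)w-\nu a=w^3,\qquad\lambda+\nu=4w,\\ \lambda e-2\nu w=\gamma e^3,\qquad(\lambda+\sigma)w-\nu e=\gamma w^3 .\end{gathered} \tag{5}$$

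All but the second are solved by

$$\nu=4we-\gamma e^3,\quad\lambda=8w^2+\gamma e^3,\quad A=a^2+\frac{2\nu w}a,\quad\sigma=4e^2-8w^2+\gamma\Big(w^2-e^3-\frac{e^4}w\Big).$$

The second then becomes $P(w)=0$, where

$$P(w)=-7w+6w^2+59w^3+6w^4+\gamma(2-7w-6w^2+43w^3-42w^4).$$

We have $P(1/4)=(49\gamma-55)/128<0$ and $P(3/10)>0$. On $[1/4,3/10]$, the derivative $dP/dw$ is positive for $\gamma=0$ and $\gamma=1$, hence for all $\gamma$ between them. Fix the root $w\in(1/4,3/10)$. Then

$$A>a^2>9/4,\quad\lambda>8w^2>1/2,\quad0.35<\nu<1/2,\quad-0.4<\sigma<1/2 . \tag{6}$$

The power share of $s_2$ is $(1-4w+6w^2)/(2+8w+12w^2)<1/4$.

The forms $H_\pm$ split according to the parity of the harmonics and their sine or cosine type:

| | $f_0+f_2C_2$ | $C_1$ | $S_1$ | $S_2$ |
|---|---|---|---|---|
| $H_+$ | $Af_0^2-4\nu f_0f_2+2(A-\sigma)f_2^2$ | $2(A-\nu)$ | $2(A+\nu)$ | $2(A+\sigma)$ |
| $H_-$ | $\lambda f_0^2+4\nu f_0f_2+2(\lambda+\sigma)f_2^2$ | $8w$ | $2(\lambda-\nu)$ | $2(\lambda-\sigma)$ |

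The last two equations of (5) give $\lambda(\lambda+\sigma)>2\nu^2$. Together with (6), this shows that $H_+$ and $H_-$ are positive definite.

**Step 2: the tangent space.** Since $U+V_2=2$, the polynomials $U$ and $V_2$ are coprime. Thus $(u',q')\mapsto Uu'-V_2q'$ has a one-dimensional kernel, and maps onto the nine-dimensional space of real trigonometric polynomials of degree at most four. The same holds for $Y$, so $\mathrm dR_{12}$ is onto.

Counting dimensions, its kernel is as follows. The functions $p'$ and $q''$ are free. Each of the triples $(u',v',q')$ and $(v'',u'',p'')$ has the form

$$(\varphi+h\psi,\ \psi+h\varphi,\ \varphi-h\psi),$$

with $\varphi,\psi$ real trigonometric polynomials of degree at most one.

The directions (4) are $q''=V_2$, the primed pair $(\varphi,\psi)=(0,S_1)$, and the double-primed pairs $(1,h)$ and $(h,1)$. They are null for $Q$ on this kernel, because there $Q$ is the Hessian of the cost restricted to the invariant manifold $R_{12}=0$. By parity and type, a complement splits into mutually $Q$-orthogonal blocks. We show that each is positive definite.

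**Step 3: one-dimensional blocks.**

| direction | value of $Q$ |
|---|---|
| primed $(S_1,0)$ | $2[A+\lambda-4w+w(\lambda-\sigma-w^2)]$ |
| double-primed $(1,0)$ | $A-a^2+\lambda-\gamma e^2+2w(A-\nu-4w)$ |
| double-primed $(0,1)$ | $A-a^2+2w(A-\nu)$ |
| double-primed $(S_1,0)$ | $2[A+\lambda-12w+w(A+\sigma-3w^2)]$ |
| double-primed $(0,S_1)$ | $2[A+\nu-12w+w(A+\lambda-3(1+\gamma)w^2)]$ |
| $p'$ or $q''$ equal to $C_1$ or $S_1$ | the corresponding value of $H_+$ or $H_-$ |
| $p'=S_2$ | $2(A+\sigma-\gamma w^2)$ |
| $q''=1$ | $\lambda-\gamma e^2$ |
| $q''=S_2$ | $2(\lambda-\sigma-3\gamma w^2)$ |

Positivity is immediate from (6), except in rows four, five and nine.

- In row four, $A+\lambda-12w>1-8w+12w^2>-0.33$, while $w(A+\sigma-3w^2)>0.39$.
- In row five, the bracket exceeds $\nu+1-7w+8w^2+6w^3>0.35-0.22$.
- In row nine, $\lambda-\sigma-3\gamma w^2=4(4w-1)+\gamma(e^3/w-4w^2)$. For fixed $w$, this is affine in $\gamma$ and positive at $\gamma=0$. At $\gamma=1$ it equals $1/w-10+28w-12w^2$, which increases on $[1/4,3/10]$ from the value $1/4$.

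**Step 4: the primed pairs $(1,0)$ and $(0,h)$.** They span the tangent plane of the family obtained by varying $\theta$ and $w$. On this family $R_{12}=0$ and $J=2[(2-c_1\Psi(w))\rho^2-2\rho+1]$, where $\rho$ is the output power and

$$\Psi=\frac{a^4+32w^2+2w^4+\gamma(e^4+2w^4)}{(2+8w+12w^2)^2},\qquad\frac{d\Psi}{dw}=\frac{-16P(w)}{(2+8w+12w^2)^3}.$$

Since $dP/dw>0$ and $c_1\Psi\le1$, this block is positive definite.

**Step 5: the primed pairs $(h,0)$ and $(0,1)$, with $p'=p_0+p_2C_2$.** We may write $(u',v',q')=(tV_1,\ tU-yV_2,\ yV_1)$. Then $n_-=b+z$, where

$$b=t(1+12w+6w^2)-y(1-6w^2),\qquad z=ep_0-2wp_2 .$$

The form $H_+(p)-\gamma N_2(p)-4z^2$ has diagonal entries $A-(3\gamma+4)e^2>1/2$ and $2(A-\sigma)-(6\gamma+16)w^2>1$. Its off-diagonal entry is $2\gamma e^3\le1/4$, so it is positive definite.

Since $4(b+z)^2+4z^2\ge2b^2$, it remains to examine

$$H_+(u)+H_-(v)+H_-(q)-N_1(u)-N_1(v)+2b^2=Q_{11}t^2+2Q_{12}ty+Q_{22}y^2 .$$

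We use $H_\pm\ge0$, $H_-(V_1)=32w^2$ and, from (2), $\int(\mu-M)UV_2=\gamma(ae^3-2w^4)$. This gives

$$\begin{aligned}Q_{11}&\ge2(1+12w+6w^2)^2-3(a^4+32w^2+2w^4)=-1+24w+144w^2+192w^3+18w^4>1,\\Q_{22}&\ge32w^2-3(a^2e^2+2w^4)+2(1-6w^2)^2=32w^2-1+18w^4>1,\\Q_{12}&=(1-12w+96w^3+18w^4)-\gamma(ae^3-2w^4).\end{aligned}$$

The two parentheses in $Q_{12}$ lie in $(-0.43,0.14)$ and $(0,0.2)$ respectively. Hence $|Q_{12}|<1$, and the block is positive definite.

**Step 6: finite α.** We use the classical continuation argument for penalty functions [5]. Write $J=J_0+\alpha\|R_{12}\|^2$. On an affine slice complementary to (4), consider the system

$$\nabla J_0+2(\mathrm dR_{12})^*\Gamma=0,\qquad R_{12}=\Gamma/\alpha .$$

At $1/\alpha=0$, it is solved by our point and $\Gamma=2c_1\theta^2M$. Its Jacobian is invertible there, since $\mathrm dR_{12}$ is onto and the Hessian of the Lagrangian is positive definite on its kernel within the slice. The implicit function theorem gives stationary points $G_\alpha\to G$ on the slice, with $\alpha R_{12}\to2c_1\theta^2M$.

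For large α, the Hessian of the Lagrangian plus $2\alpha(\mathrm dR_{12})^*\mathrm dR_{12}$ is positive definite on the slice. Thus $G_\alpha$ is a local minimum. Finally, $F$ converges to the positive definite form $4c_1\theta^2(H_+(u)+H_-(v))$, and the power share of $s_2$ stays below $1/4$. ∎

### 4.4 One short and one long filter

**Proposition 4.** *Suppose that only $s_1$ is available, and that $g_{11}$ has two consecutive taps while $g_{21}$ has $N$. If $x\ge4$ and $N\ge5x$, there is a local minimum with $\rho_1,\rho_2>1/2$.*

*Proof.* Write $c=c_1$. By the symmetries, we may assume that $|g_{11}(\omega)|^2=\rho_1(1-\beta\cos\omega)$ with $0\le\beta\le1$. Put $g_{21}=\sqrt{\rho_2}\,v$ with $\|v\|=1$, and let $f=\sum_\tau|v[\tau]|^4$ and $\kappa=\int|v|^2\cos\omega$. Then

$$J=2+\sum_i(2\rho_i^2-2\rho_i)-c\rho_1^2(1-\beta^2/2)-c\rho_2^2f+\alpha\rho_1\rho_2(1-\beta\kappa).$$

Minimize this subject to $\beta=1$ and $f\le1/2$. We can choose a minimizer with $\rho_2\le\rho_1$, because otherwise exchanging the two powers does not increase $J$. Put $Z=\alpha\rho_1\rho_2(1-\kappa)$.

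The values $\rho_1=2/(4-c)\le2/3$ and $\rho_2=1/2$ minimize $J-(Z-c\rho_2^2f)$. Take these values and $v[\tau]\propto\sin(\pi\tau/(N+1))$, $1\le\tau\le N$. Then $f=3/(2N+2)$ and $1-\kappa<5/(N+1)^2$, so $Z<c\rho_2^2f$. The minimizer must therefore satisfy $Z<c\rho_2^2f$ too. In particular, $\rho_2>0$ and $x(1-\kappa)<f$.

Summing the increments of $|v[\tau]|^2$ on both sides of its maximum and applying Cauchy–Schwarz gives $f^2\le\max_\tau|v[\tau]|^4\le2(1-\kappa)$. Hence $f<2/x\le1/2$, so the constraint on $f$ is inactive. Also $\kappa>7/8$. Stationarity in the powers gives

$$(4\rho_1-2)\rho_1=c\rho_1^2-Z>0,\qquad(4\rho_2-2)\rho_2=2c\rho_2^2f-Z>0 .$$

Thus $\rho_i>1/2$ and $\rho_1\le2/3$. At $\beta=1$ we have $\partial J/\partial\beta=c\rho_1(\rho_1-x\rho_2\kappa)<0$. Lowering $\beta$ therefore increases $J$ near the minimizer, which is consequently an unconstrained local minimum. ∎

## 5 Convergence Analysis

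We now prove Theorem 1. Take $\alpha_0$ from Proposition 3, enlarged so that $\alpha_0\ge4c_1$.

**Small α in (a) and (b).** Let $\alpha<c_1$, or $\alpha=c_1$ and $\gamma<1$. Put the minimum of Proposition 1 on $\Lambda=\{(1,j,0),(2,j,n-1):j=1,2\}$. The only pair of delays with difference in $\Delta$ is $(0,n-1)$, so the hypothesis of Lemma 1 holds.

Since $4\rho-2=(2c_1-\alpha)\rho\ge\alpha\rho$, the form $F$ is nonnegative. If $B(d)=0$, then only the coefficients $d_{1j}[0]$ and $d_{2j}[n-1]$ with $j\ge3$ can be nonzero. The terms $\|\mathrm dR_{1j}\|^2$ and $\|\mathrm dR_{2j}\|^2$ force these to vanish too. Lemma 1 therefore applies.

**The remaining α in (a) and (b).** Let $n_0=3$ in (a) and $n_0=5$ in (b). The assumptions on $n$ provide an integer $m$ with

$$(n_0-1)m<n\le n_0m .$$

Let $\Lambda$ consist of all triples with $i,j\in\{1,2\}$ and $\tau$ a multiple of $m$. Then $J_\Lambda$ is exactly the cost for $n_0$ taps. Since $\Delta\subset m\mathbb Z$, the hypothesis of Lemma 1 holds.

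Take the minimum of Proposition 2(i) or Proposition 3. Each term $F(d_{1j},d_{2j})$ splits over the residue classes modulo $m$. Each class has at most $n_0$ taps, and $F$ is positive definite on $n_0$ taps. So $B$ is positive definite, which proves (a) and (b).

**Part (c).** Fix an integer $N\ge5\alpha_0/c_1$. For $r=1,\dots,8$, let $I_r$ be an interval of integers starting at $10^rN$, with respective lengths $1,1,3,3,2,N,5,5$. Put

$$D_1=I_1\cup\dots\cup I_8,\qquad D_2=I_7\cup I_8,\qquad D_j=\{0\}\quad(j\ge3).$$

Delaying an output does not change the cost. We may therefore place the minima of Section 4 as follows.

| range | minimum | taps of output 1 | taps of output 2 | sources in $\Lambda$ |
|---|---|---|---|---|
| $\alpha<2c_1$ | Proposition 1 | $I_1$ | $I_2$ | $s_1$ |
| $2c_1\le\alpha\le4c_1$ | Proposition 2(ii) | $I_3$ | $I_4$ | $s_1$ |
| $4c_1\le\alpha\le\alpha_0$ | Proposition 4 | $I_5$ | $I_6$ | $s_1$ |
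| $\alpha\ge\alpha_0$ | Proposition 3 | $I_7$ | $I_8$ | $s_1,s_2$ |

A difference between delays in two distinct intervals determines the ordered pair of intervals. Hence, in each row, any two delays of one source with difference in $\Delta$ both belong to $\Lambda$. The hypothesis of Lemma 1 holds, and the cross term of $F$ vanishes on $\mathcal V^\perp$.

All powers exceed $1/2$, so $B(d)\ge\sum_i(4\rho_i-2)\|d_i\|^2$ is positive definite. This proves (c). ∎

A local minimum of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow [1]. In every case of Theorem 1, there is consequently an open set of initial equalizers from which the mean trajectory of the CC-CMA never recovers $s_2$.

## 6 Numerical Example

Take two sources with $k_1=1$ and $k_2=9/5$, and let $n=3$ and $\alpha=4$. Proposition 2 gives $E=15/19$, $A=87/19$ and $\theta^2=19/261$. Up to a phase of $s_2$, the local minimum is

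$$G=\frac1{\sqrt{261}}\begin{pmatrix}(\sqrt{19},\ \sqrt{87},\ \sqrt{19})&(\sqrt{15},\ 0,\ -\sqrt{15})\\(-\sqrt{19},\ \sqrt{87},\ -\sqrt{19})&(-\sqrt{15},\ 0,\ \sqrt{15})\end{pmatrix}.$$

The outputs are mainly a low-pass and a high-pass version of $s_1$. Each takes only $6/31$ of its power from $s_2$. The cost is $212/261\approx0.81$, against $4/9$ at a separating solution.

## 7 Conclusion

No rule for selecting the mixing parameter can guarantee global convergence of the joint CC-CMA on all perfectly equalizable channels with delay spread. This holds for every number of users $K\ge2$ and all sub-Gaussian kurtoses. In the standard FIR model with $n=3$ or $n\ge5$, every value of α fails once two cumulants differ by a factor of five. A general guarantee requires a different criterion, such as a hierarchical one, or control of the initialization.

Our results concern the mean cost and do not estimate the size of the false basins. The constant $\alpha_0$ is not explicit. In the standard FIR model with $\gamma>1/5$ and $n=5$ or $n\ge17$, Theorem 1 confines any admissible α to the bounded interval $[c_1,\alpha_0)$. We do not determine whether that interval contains an admissible value.

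## References

[1] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems", *Systems Control Lett.*, vol. 55, pp. 573–577, 2006.

[2] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape", *Race to the Bottom* (online post), 2024, modified 2026.

[3] L. Castedo, C. J. Escudero and A. Dapena, "A blind signal separation method for multiuser communications", *IEEE Trans. Signal Processing*, vol. 45, pp. 1343–1348, 1997.

[4] Z. Ding, R. A. Kennedy, B. D. O. Anderson and C. R. Johnson, "Ill-convergence of Godard blind equalizers in data communication systems", *IEEE Trans. Commun.*, vol. 39, pp. 1313–1327, 1991.

[5] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[6] Gu, Lazard, Rouillier and Xiang, "On determining mixing parameter of CC-CMA algorithm by solving semi-algebraic sets", INRIA Research Report 5830.

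[7] D. Jin, "Local maxima of the entrywise ℓ₄ norm on the orthogonal group", arXiv:2607.12431, 2026.

[8] S. Lambotharan and J. Chambers, "On the surface characteristics of a mixed constant modulus and cross-correlation criterion for the blind equalization of a MIMO channel", *Signal Processing*, vol. 74, pp. 209–216, 1999.

[9] Y. Li and Z. Ding, "Global convergence of fractionally spaced Godard (CMA) adaptive equalizers", *IEEE Trans. Signal Processing*, vol. 44, pp. 818–826, 1996.

[10] Y. Luo and J. Chambers, "Bounds for the mixing parameter within the CC-CMA algorithm applied in non ideal multiuser environments", *Proc. ICASSP*, vol. 4, pp. 2173–2176, 2001.

[11] Y. Luo, J. Chambers and S. Lambotharan, "Global convergence and mixing parameter selection in the cross-correlation constant modulus algorithm for the multi-user environment", *IEE Proc. Vis. Image Signal Process.*, vol. 148, pp. 9–20, 2001.

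[12] C. B. Papadias and A. J. Paulraj, "A constant modulus algorithm for multiuser signal separation in presence of delay spread using antenna arrays", *IEEE Signal Process. Lett.*, vol. 4, pp. 178–181, 1997.

[13] A. Touzni, I. Fijalkow, M. G. Larimore and J. R. Treichler, "A globally convergent approach for blind MIMO adaptive deconvolution", *IEEE Trans. Signal Processing*, vol. 49, pp. 1166–1178, 2001.
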